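\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}

\begin{document}
\mainmatter

\title{Deterministic Work Stealing with Optimal Worst-Case Bounds on Synchronous Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deterministic Work Stealing}
\institute{}
\maketitle

\begin{abstract}
Randomized work stealing executes a computation with work $T_1$ and span $T_\infty$ on $P$ processors in expected time $T_1/P+O(T_\infty)$, using $O(PT_\infty)$ steals in expectation. We give a deterministic variant that meets both bounds in the worst case and runs fork-join programs in $O(P)$ times their serial stack space. The machine is synchronous, messages interrupt their recipients, and all scheduling work and contention are charged. The scheduler uses a precomputed expander graph and, unlike the classical one, lets busy processors perform steals. A simpler version needs no interrupts and explores any binary tree with $n$ nodes and height $h$ in optimal time $O(n/P+h)$ on a bounded-degree network.
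\end{abstract}

\section{Introduction}

A work-stealing scheduler keeps the ready tasks of a multithreaded computation in double-ended queues, or \textit{deques}. Each processor works at the bottom of its own deque, and load is balanced by taking tasks from the tops. The main decision left to the scheduler is which deque to take from, and the standard answer is to choose at random.

Strong theorems support this answer. Karp and Zhang \cite{KZ} used it to solve \textit{backtrack search}, the exploration of an unknown tree with $n$ nodes and height $h$, in time $O(n/P+h)$ on $P$ processors with high probability. Ranade \cite{Ranade} obtained this randomized bound on a butterfly network. Blumofe and Leiserson \cite{BL} proved that a fully strict computation with work $T_1$, span $T_\infty$, and serial stack space $S_1$ runs in expected time $T_1/P+O(T_\infty)$, with $O(PT_\infty)$ expected steals and space at most $PS_1$. Their bound on communication matches a lower bound of Wu and Kung \cite{WK}. Arora, Blumofe, and Plaxton \cite{ABP} extended the analysis of time and steals to arbitrary dependencies.

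Leiserson, Schardl, and Suksompong \cite{LSS} asked what can be guaranteed in the worst case. They showed that when an adversary chooses thieves and victims, a complete binary tree of height $h$ can generate $\sum_{i=1}^{P-1}\binom hi$ steals, which is $2^h-1$ once $P>h$. The gap between this number and $O(Ph)$ raises a basic question. Is randomness needed to close it, or can a scheduler guarantee the randomized bounds on every run?

Known deterministic schedulers pay for coordination. Choosing victims from a shared round-robin counter makes the thieves contend for the counter \cite{KGV}. Prefix sums give time $O(T_1/P+T_\infty\log P)$ for nested-parallel computations \cite{BGM} and $O(n/P+h\log P)$ for backtrack search \cite{PPSV}, in both cases with space guarantees that we do not subsume. Herley, Pietracaprina, and Pucci \cite{HPP} solve backtrack search in time $O((n/P+h)(\log\log\log P)^2)$ on a CRCW PRAM. To our knowledge, no deterministic bound of $O(n/P+h)$ was known even on that machine.

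We show that randomness is not needed. For computations with unit-time nodes and binary forking on a synchronous machine, we give two deterministic schedulers, both built on an expander graph that is computed once for each $P$.
\begin{itemize}
\item The first takes time $O(T_1/P+T_\infty)$. It solves backtrack search in time $O(n/P+h)$ on a bounded-degree network, and hence on an EREW PRAM.
\item The second takes time $T_1/P+O(T_\infty)$ and uses $O(PT_\infty)$ steals and messages. On fork-join programs it uses stack space $O(PS_1)$. It runs on a complete network in which messages interrupt their recipients, and the time bound includes all interruptions and contention.
\end{itemize}
Our schedulers depart from classical work stealing in one respect: a busy processor may perform a steal and hold the stolen task until it is needed. Our constants are very large, so we make no claim of practicality.

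We draw on several earlier ideas. The ordering of depths in a deque and the use of a potential that decays exponentially with depth come from \cite{ABP}, and the space argument is the busy-leaves argument of \cite{BL}. Expanders have long been used to balance indivisible tokens \cite{Ghosh,PU}, and a randomized scheduler in which busy processors spread work is studied in \cite{RP}. Our idle processors follow rotor-router walks \cite{HP,PDDK}, whose visit counts are commonly analyzed through their Laplacian \cite{LP}. The new ingredients are a local splitting rule that shrinks the potential geometrically and a system of local clocks that applies the rule only as often as idle time can pay for it.

Sections \ref{sec:setting} and \ref{sec:notation} fix the model and the notation. Section \ref{sec:split} presents the splitting rule, and Section \ref{sec:network} derives the first scheduler from it. Section \ref{sec:main} adds walks and clocks to obtain the second. Section \ref{sec:conclusion} closes with open questions.

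\section{Setting}
\label{sec:setting}

Here we describe the computations, the operations on deques, and the machine.

\subsection*{Computations}

As in \cite{ABP}, a \textit{computation} is a finite directed acyclic graph with one source and out-degree at most $2$. Its \textit{work} $T_1$ is the number of nodes, and its \textit{span} $T_\infty$ is the number of nodes on a longest path. An unexecuted node is \textit{ready} once all its predecessors have been executed. The last of these, with ties broken arbitrarily, \textit{enables} it. The source has \textit{depth} $0$, and any other node is one deeper than the node that enabled it.

A ready node is described by $O(1)$ words. Executing it takes one step and returns the nodes that it enables, and the scheduler learns about the graph in no other way. The program's own data accesses, including the detection of readiness at a join, are part of this unit cost. We measure an execution up to the step in which the last node is executed.

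\subsection*{Deques}

Every ready node lies in a \textit{deque}, a list with a top and a bottom. Initially there is one deque, containing the source. To \textit{advance} a deque is to execute its bottom node and replace that node with the nodes it enables. To \textit{steal} from a deque with at least two nodes is to remove the top node and make it a new deque. To \textit{split} a deque is to steal from it if it has at least two nodes, to advance it if it has one, and to do nothing if it is empty.

If the top node of a deque has depth $k$, the \textit{rank} of the deque is $2k+1$ when that node is alone and $2k$ otherwise. Ranks lie between $0$ and $2T_\infty-1$.

\begin{lemma}
\label{lem:rank}
A deque has at most $T_\infty+1$ nodes. Advancing a deque either empties it or does not decrease its rank. Every nonempty deque that results from a split has larger rank than the deque that was split.
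\end{lemma}

\begin{proof}
Both operations preserve the property that depths strictly increase from top to bottom, except that the last two may be equal. This gives the size bound.

Let the top node have depth $k$. If it is alone, advancing leaves nothing or gives rank at least $2k+2$. Otherwise the rank is $2k$, and advancing does not change the top node. A steal creates a deque of rank $2k+1$. What it leaves is either a single node of depth at least $k$ or a deque whose top node has depth at least $k+1$.
\qed
\end{proof}

\subsection*{The Machine}

There are $P$ processors with local memories, running in synchronous steps and knowing the time. In one step, a processor either advances a local deque or does a constant amount of other work, which may include sending or receiving a message of $O(1)$ words. A word holds $\Omega(\log(P+T_1))$ bits.

In the \textit{complete network}, a message may be sent to any processor. If several are sent to one processor in the same step, an adversary chooses one to be delivered and the others are lost. A sender that retries therefore waits as it would in the atomic-access model of \cite{BL}. A delivered message interrupts its recipient, who pays for handling it but need not poll. In a \textit{bounded-degree network}, each processor can send only to $O(1)$ fixed neighbors.

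Each processor starts with a table of $O(1)$ words describing its part of the colored graph defined next. The tables depend only on $P$ and can be computed deterministically in time polynomial in $P$. We treat them as part of the machine.

\section{Notation}
\label{sec:notation}

We now fix the expander and record the two properties of it that we need.

For a $d$-regular graph on $N$ vertices and a real function $f$ on the vertices, let $Af(u)$ be the average of $f$ over the neighbors of $u$, let $\Delta f=f-Af$, and let $\bar f$ be the mean of $f$. Inner products and norms are Euclidean. Summing over the edges, we have
\begin{equation}
\label{eq:form}
\langle f,\Delta g\rangle=\frac1d\sum_{uv}(f(u)-f(v))(g(u)-g(v)).
\end{equation}

For every $d\geq3$, every $\epsilon>0$, and all sufficiently large $N$ with $Nd$ even, Alon \cite{Alon} constructs in deterministic polynomial time a simple $d$-regular graph on $N$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{d-1}+\epsilon$. Take $d=5000$, $\epsilon=1$, and $N=\kappa P$ for a sufficiently large constant $\kappa\geq16$. Then
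\begin{equation}
\label{eq:gap}
\|Af-\bar f\|\leq\|f\|/32\qquad\text{for all }f.
\end{equation}
We call the vertices \textit{slots}, and each processor \textit{hosts} $\kappa$ of them. Color the slots greedily with $d^2+1$ colors so that slots of the same color are at distance at least $3$. Write $D=d+1$ and $\delta=1/(8(d^2+1))$.

\begin{lemma}
\label{lem:exp}
\begin{enumerate}
\item[(a)] If $|S|\leq N/2$, then at most $|S|/64$ slots have $3d/4$ or more neighbors in $S$.
\item[(b)] If $f$ is nonzero on at most $N/2$ slots, then $\langle f,\Delta f\rangle\geq\|f\|^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $f$ be the indicator of $S$. Each slot in question has $Af-\bar f\geq1/4$, whereas $\|Af-\bar f\|^2\leq|S|/1024$ by (\ref{eq:gap}). For (b), the Cauchy--Schwarz inequality gives $N\bar f^2\leq\|f\|^2/2$, so $\langle f,Af\rangle=N\bar f^2+\langle f,Af-\bar f\rangle\leq(\frac12+\frac1{32})\|f\|^2$.
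\qed
\end{proof}

\section{Splitting on an Expander}
\label{sec:split}

In this section we define a constant-time operation, the sweep, and bound from below the progress that it makes. Both schedulers rest on this bound.

\subsection*{Tickets}

Suppose that each slot held one deque and could pass work only to empty neighbors. A deque with much work left could then be surrounded by deques with little, and it would never be split. We avoid this by letting shallow work be placed on top of deep work.

Every nonempty deque has one \textit{ticket}, which carries an integer \textit{level}. Each slot holds a stack of tickets, stored as a doubly linked list, whose levels strictly increase from top to bottom. Let $x(u)$ be the level of the top ticket at $u$, or $\infty$ if the stack is empty. The initial deque has a ticket of level $-L$, where $L=\lfloor\log_4N\rfloor$. Once a deque is empty, its ticket may be discarded.

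\begin{definition}
A nonempty slot $u$ is \textup{free} if it has two neighbors $v,v'$ with $x(v),x(v')>x(u)+1$.
\end{definition}

A free slot $u$ with $x(u)=j$ \textit{splits at level $j$} as follows. It removes its top ticket, splits the corresponding deque, and issues a new ticket of level $j+1$ to each nonempty deque that results. The ticket of the stolen deque is pushed on $v$. The new ticket of the old deque is pushed on $u$ if $u$ is now empty, and on $v'$ otherwise. All stacks remain ordered. Tickets are created in no other way, and a ticket never changes its slot or level.

Each slot also has a \textit{clock} $c(u)$, which is an integer or $\infty$. The slot is \textit{due} if $x(u)<c(u)$. In a \textit{sweep}, the clocks stay fixed, the color classes take turns, and every slot that is free and due at its turn splits. Slots of the same color touch disjoint sets of stacks.

\subsection*{Potential}

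A ticket of level $j$ has \textit{weight} $4^{-j}$, and the \textit{potential} $\Phi$ is the total weight of all tickets. Initially $\Phi\leq N$. Whenever a ticket of level $j$ is removed, whether split or discarded, $\Phi$ falls by at least $4^{-j}/2$. Hence $\Phi$ never increases.

By Lemma \ref{lem:rank} and induction, a nonempty deque whose ticket has level $j$ has rank at least $j+L$. All levels therefore lie between $-L$ and $2T_\infty-1-L$. Since $4^{L+1}>N$, we have
\begin{equation}
\label{eq:floor}
\Phi>N\,4^{-2T_\infty}\qquad\text{as long as the computation is unfinished.}
\end{equation}

A sweep can be held back by crowded stacks or by slow clocks. To measure crowding, let $y$ be the least integer such that more than $N/2$ slots have $x(u)\leq y$, or $\infty$ if there is none. To measure the clocks, let $Y=\sum_u4^{-c(u)}$. We read $4^{-\infty}$ as $0$.

\begin{lemma}
\label{lem:sweep}
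A sweep decreases the potential by at least
\[4\delta\left(\Phi/2-4N\,4^{-y}-Y\right),\]
where all quantities are evaluated at the start of the sweep.
\end{lemma}

\begin{proof}
Let $W=\sum_u4^{-x(u)}$. The levels in a stack are distinct, so $W\geq3\Phi/4$. Let $X_j=\{u:x(u)\leq j\}$.

If $u$ is not free and $x(u)=j\leq y-2$, then $u$ has at least $d-1$ neighbors in $X_{j+1}$, and $|X_{j+1}|\leq N/2$. By Lemma \ref{lem:exp}(a), such slots contribute to $W$ at most
\[\sum_j4^{-j}\,\frac{|X_{j+1}|}{64}=\frac1{64}\sum_u\;\sum_{j\geq x(u)-1}4^{-j}=\frac W{12}.\]
Slots with $x(u)\geq y-1$ contribute at most $4N\,4^{-y}$, and slots that are not due contribute at most $Y$. The set $F$ of slots that are initially free and due thus satisfies
\[\sum_{u\in F}4^{-x(u)}\geq\Phi/2-4N\,4^{-y}-Y.\]

Let $u\in F$ start with $x(u)=j$, and let $v,v'$ witness that it is free. Unless a ticket of level at most $j+1$ is pushed on $u$, $v$, or $v'$ before the turn of $u$, the slot $u$ splits at level $j$. In either case, a split at level at most $j$ occurs within distance $2$ of $u$, and it lowers $\Phi$ by at least $4^{-j}/2$. Charge $u$ to this split. No split is charged more than $d^2+1$ times, and $1/(2(d^2+1))=4\delta$.
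\qed
\end{proof}

\section{Bounded-Degree Network and Multiplicative Overhead}
\label{sec:network}

If a constant factor on the work is acceptable, we can sweep all the time. This already gives an optimal algorithm for backtrack search.

\subsection*{Algorithm}

Set every clock to $\infty$ and store each deque with its ticket. The scheduler proceeds in rounds. First, every nonempty slot advances the deque of its \textit{bottom} ticket, discarding the ticket if the deque becomes empty. Then there is one sweep.

\begin{theorem}
\label{thm:network}
For every $P$ there is a bounded-degree network of $P$ processors on which this deterministic scheduler executes every computation of Section \ref{sec:setting} in time $O(T_1/P+T_\infty)$. It uses $O(T_\infty)$ words per processor and no interrupts, and its messages never collide.
\end{theorem}

\begin{proof}
Link two processors if they host adjacent slots. The degree is at most $\kappa d$.

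We claim that a deque has at most two nodes unless its ticket is at the bottom of a stack, and that only deques with at most two nodes change slots. Indeed, splitting a deque with at most two nodes produces deques with at most two nodes. A bottom ticket is split only when it is alone in its stack, and then only the stolen node leaves the slot.

Each turn of a sweep therefore needs $O(1)$ words to cross each edge, including the values of $x$. Giving every edge its own steps within the turn, we can carry out a round in $O(1)$ steps on a fixed schedule without collisions. A stack has at most $2T_\infty$ tickets, so the space bound follows from the claim and Lemma \ref{lem:rank}.

A round that begins with more than $N/2$ nonempty slots executes more than $N/2$ nodes. There are at most $2T_1/N$ such rounds. In every other round the sweep begins with $y=\infty$ and $Y=0$, so by Lemma \ref{lem:sweep} it multiplies $\Phi$ by at most $1-2\delta$. Since $\Phi\leq N$ initially, (\ref{eq:floor}) allows only $O(T_\infty)$ of these rounds.
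\qed
\end{proof}

\subsection*{Backtrack Search}

A tree has no joins, so its nodes can be executed with no communication at all.

\begin{corollary}
Any binary tree with $n$ nodes and height $h$ can be explored deterministically in time $O(n/P+h+1)$ on the network of Theorem \ref{thm:network}, and on a $P$-processor EREW PRAM that is given the same tables.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:network} with $T_1=n$ and $T_\infty=h+1$. On the PRAM, represent each link by $O(1)$ memory cells.
\qed
\end{proof}

Every algorithm needs $\max\{n/P,h+1\}$ steps, so the corollary is tight. The scheduler is still far from the bounds of \cite{BL}, however. It spends a constant fraction of its time on sweeps, and we have not bounded its steals in terms of the span. We turn to this next.

\section{Complete Network and Additive Overhead}
\label{sec:main}

In this section we obtain time $T_1/P+O(T_\infty)$ with $O(PT_\infty)$ steals. Idle processors walk on the expander, and their visits advance the clocks, so that splits occur only when there is demand for work. We first show that visits and clocks are nearly uniform. We then show that the potential keeps pace with the clocks, which bounds the idle time. Finally, we count the splits.

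\subsection*{Algorithm}

Let $B=136D$, and fix $\theta\in(0,1/2]$ with $(4D)^\theta\leq3/2$. Let the constant $C$ be a multiple of $B$ so large that
\begin{equation}
\label{eq:const}
(1-\delta)^{C/B}\leq\tfrac14\qquad\text{and}\qquad\gamma^\theta\leq\tfrac18,\quad\text{where }\gamma=4^{-C/(8D)}.
\end{equation}
These conditions imply $\gamma\leq1/(4D)$.

A ticket is now either \textit{loose}, in which case its deque is stored with it, or \textit{owned} by a processor, which stores the deque and knows the ticket's address. A processor owns at most one ticket, and a processor that owns none is a \textit{thief}. The initial ticket is owned. Every processor has a \textit{position}, which is initially one of the slots it hosts. Every slot has a \textit{visit count} $a(u)$ and numbers its neighbors $0,\ldots,d-1$. Visit counts and clocks start at $0$. A round has four phases.

\begin{enumerate}
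\item \textit{Sweep.} There is one sweep. When an owned ticket is split, the slot asks the owner to split the deque. The owner then owns the new ticket of the old deque, or becomes a thief if that deque is empty. All other new tickets are loose.
\item \textit{Return.} Every owner whose deque is empty sends a \textit{return attempt} to the slot of its ticket. If the message is delivered, the ticket is discarded and the owner becomes a thief.
\item \textit{Visit.} Every thief sends a \textit{request} to its position. A request delivered to $u$ is a \textit{visit}. If the top ticket at $u$ is loose, the thief receives its deque and becomes its owner, and the ticket stays where it is. In every case, the visitor's position becomes neighbor number $a(u)\bmod d$ of $u$, and $a(u)$ increases by $1$.
\item \textit{Clock.} All slots simultaneously set
\[c(u)\leftarrow\max\Bigl\{c(u),\ \lfloor a(u)/C\rfloor,\ \max_{v\text{ adjacent to }u}c(v)-1\Bigr\}.\]
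\end{enumerate}

Loose deques have at most two nodes, so they fit in a message. Every slot keeps copies of its neighbors' values of $x$ and $c$, and announces changes in its own values at once. We reserve separate steps for each kind of message, each slot of a host, and each edge at a slot. The only possible collisions are then among return attempts to one slot or among requests to one slot. A sender that gets no reply tries again in the next round, if it still has reason to. A round lasts a constant number $\tau$ of steps.

Processors do not step through the phases needlessly. Call each split, return attempt, request, and clock increase an \textit{event}. An event involves $O(1)$ messages and $O(1)$ processors, counting the recipients of announcements. A processor involved in an event follows the phases until the end of the next round. All processors follow them in the first round, as does any processor that has no nonempty deque of its own. At all other times a processor advances its deque in every step.

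No action is missed in this way. After the first round, a slot can be free and due at its turn only if it split at its previous turn or its data have changed since. Its clock can increase only if it was visited in this round or a neighbor's clock increased in the previous one.

For the analysis, fix $R$ such that the computation is unfinished at the start of round $R$, and consider only the first $R$ rounds.

\subsection*{Visits}

Let $q(u)$ be the number of processors, thieves or not, whose position is $u$. Initially $q(u)\leq1$. There have been $a(u)$ departures from $u$, and the number of arrivals from a neighbor $v$ is within $1$ of $a(v)/d$. Therefore
\begin{equation}
\label{eq:rotor}
|\Delta a(u)+q(u)|\leq D.
\end{equation}
Many processors may gather at one slot and then contend for it. The next lemma shows that the visits needed to gather them pay for the contention.

\begin{lemma}
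\label{lem:requests}
The number of requests is at most $D+1$ times the number of visits.
\end{lemma}

\begin{proof}
Process the visits of each round one at a time. The quantity $\langle a,\Delta a\rangle$ starts at $0$ and is nonnegative by (\ref{eq:form}). A visit to $u$ changes it by $2\Delta a(u)+1\leq2D+1-2q(u)$, evaluated just before the visit. The average of $q(u)$ over all visits is thus at most $D+1$. Every processor that sent a request to $u$ in that round is counted in $q(u)$.
\qed
\end{proof}

Let $\mu$ be the median visit count, defined as the least integer such that at most $N/2$ slots have $a(u)>\mu$. More than $N/2$ slots have $a(u)\geq\mu$. A slot is visited at most once per round, so $\mu$ starts at $0$ and grows by $0$ or $1$ in each round.

\begin{lemma}
\label{lem:tails}
Between rounds, the following hold.
\begin{enumerate}
\item[(a)] For every integer $k\geq0$, at most $4^{-k}N/2$ slots have $a(u)>\mu+8Dk$.
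\item[(b)] At most $N/16$ slots have $a(u)\leq\mu-128D$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $z\geq\mu$, let $f=\max\{a-z,0\}$, and let $S$ be the support of $f$. On $S$ we have $\Delta f\leq\Delta a\leq D$. By Lemma \ref{lem:exp}(b),
\[\|f\|^2/4\leq\langle f,\Delta f\rangle\leq D\sqrt{|S|}\,\|f\|.\]
Hence $\|f\|^2\leq16D^2|S|$, and at most $|S|/4$ slots have $a(u)>z+8D$. Induction on $k$ completes the proof of (a).

For (b), let $b=128D$ and $f=\min\{\max\{\mu-a,0\},b\}$. Since $f$ is a nonincreasing $1$-Lipschitz function of $a$, (\ref{eq:form}) gives $\langle f,\Delta f\rangle\leq-\langle f,\Delta a\rangle$. By Lemma \ref{lem:exp}(b) and (\ref{eq:rotor}),
\[\|f\|^2/4\leq b\sum_u(q(u)+D)\leq2bDN.\]
So $f=b$ on at most $8DN/b=N/16$ slots.
\qed
\end{proof}

\subsection*{Clocks}

A slot can go unvisited for a long time, because every processor heading toward it may find work on the way. The last term in the clock rule keeps such a slot from falling far behind. Let $m=\lfloor\mu/C\rfloor$. No processor needs to know $m$.

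\begin{lemma}
\label{lem:clocks}
Between rounds, the following hold.
\begin{enumerate}
\item[(a)] The clocks of adjacent slots differ by at most $2$.
\item[(b)] For every integer $r\geq0$, at most $\gamma^rN$ slots have $c(u)\geq m+1+r$.
\item[(c)] $Y\leq32N\,4^{-m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A subscript $t$ denotes a value after $t$ rounds. For adjacent slots $u,v$ and $t\geq1$, we have $c_t(u)\geq c_{t-1}(v)-1$.

For (a), suppose that no clock grew by more than $1$ in round $t$, as is true for $t=1$. Then $c_t(v)\leq c_{t-1}(v)+1\leq c_t(u)+2$. Also $\lfloor a_{t+1}(u)/C\rfloor\leq c_t(u)+1$. Hence no clock grows by more than $1$ in round $t+1$, and the induction continues.

For (b), induction on time gives $c(u)\leq\max_v\,(a(v)/C-\mathrm{dist}(u,v))$. If $c(u)\geq m+1+r$, then for some $i\geq0$ there is a slot $v$ at distance $i$ from $u$ with $a(v)>\mu+C(r+i)$. By Lemma \ref{lem:tails}(a), the number of such $u$ is at most $\sum_{i\geq0}d^i\gamma^{r+i}N/2\leq\gamma^rN$.

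For (c), we claim that for every $i\geq0$, at most $N/64^i$ slots have $c_t(u)<m_t-2i$. If $i>t$, there are none, since $m_t\leq t$. Otherwise let $M$ be the set of slots with $c_{t-i}(u)\geq m_{t-i}$. Then $|M|>N/2$, and every slot within distance $i$ of $M$ has $c_t(u)\geq m_{t-i}-i\geq m_t-2i$. A slot at distance more than $k+1$ from $M$ has all its neighbors at distance more than $k$. Applying Lemma \ref{lem:exp}(a) $i$ times proves the claim. Consequently,
\[Y\leq N\,4^{-m}\Bigl(1+\sum_{i\geq0}64^{-i}\,4^{2i+2}\Bigr)\leq32N\,4^{-m}.\]
\qed
\end{proof}

\subsection*{Potential}

By Lemmas \ref{lem:sweep} and \ref{lem:clocks}(c), a large potential can resist a sweep only if most slots hold a heavy ticket. In that case the thieves cannot avoid finding such tickets. Let $K=4^5$.

\begin{lemma}
\label{lem:pace}
Between rounds, $\Phi\leq KN\,4^{-m}$.
\end{lemma}

\begin{proof}
Since $\Phi$ never increases, it suffices to check the bound when $\mu$ first equals $Cm$. It holds for $m=0$. Assume that it holds for $m$, and that $\mu$ goes on to reach $C(m+1)$. Divide the intervening rounds into $C/B$ \textit{windows}, each ending when $\mu$ first reaches the next multiple of $B$.

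If some window starts with $\Phi\leq256N\,4^{-m}=KN\,4^{-(m+1)}$, we are done. Otherwise, by (\ref{eq:const}), it suffices to show that each window lowers the potential by at least $\delta\Phi$. Here and below, $\Phi$, $y$, $Y$, and $\mu$ refer to the start of the window. Lemma \ref{lem:clocks}(c) gives $Y\leq\Phi/8$. There are two cases.

\underline{Case 1}: $N\,4^{-y}\leq\Phi/32$.

By Lemma \ref{lem:sweep}, the first sweep lowers the potential by at least $4\delta(\Phi/2-\Phi/8-\Phi/8)=\delta\Phi$.

\underline{Case 2}: $N\,4^{-y}>\Phi/32$.

More than $N/2$ slots start with $x(u)\leq y$. By Lemma \ref{lem:tails}, at most $N/8$ slots start the window with $a(u)>\mu+8D$, and at most $N/16$ end it with $a(u)\leq\mu+B-128D=\mu+8D$. All other slots are visited during the window. At most $P\leq N/16$ slots hold an owned ticket at its end. Thus more than $N/4$ slots start with $x(u)\leq y$, are visited, and end with no owned ticket.

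Each of these slots has a ticket of level at most $y$ removed during the window. If not, its top ticket at the time of a visit has level at most $y$, is owned after the visit, and is still there at the end, a contradiction. The potential therefore falls by at least $(N/4)\,4^{-y}/2>\Phi/256\geq\delta\Phi$.
\qed
\end{proof}

Together with (\ref{eq:floor}), the lemma shows that
\begin{equation}
\label{eq:epochs}
m<2T_\infty+5\qquad\text{at the start of each of the first $R$ rounds.}
\end{equation}

\subsection*{Splits}

Let \textit{epoch} $m$ consist of the rounds that start with $\lfloor\mu/C\rfloor=m$. An epoch can be very long, but we show that it contains only $O(N)$ splits. To bound contention among return attempts as well, we prove a weighted version. The \textit{lateness} of a split at slot $u$ and level $j$ is $c(u)-j$, which is at least $1$.

\begin{lemma}
\label{lem:splits}
The total lateness of the splits in an epoch is at most $32KN$.
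\end{lemma}

\begin{proof}
Consider epoch $m$. Let $U_0$ be the set of all slots. For $r\geq1$, let $U_r$ be the set of slots with $c(u)\geq m+1+r$ at the start of the last round of the epoch. By Lemma \ref{lem:clocks}(b), $|U_r|\leq\gamma^rN$.

Give a split at slot $u$ and level $j$ the \textit{type} $(r,s,i)$, defined as follows. Let $r=\max\{0,c(u)-m-1\}$ and $s=m+r-j$. Then $u\in U_r$, $s\geq0$, and the lateness is at most $s+1$. The ticket being split descends from a ticket present at the start of the epoch, which we call its \textit{origin}. Let $i\geq0$ be the number of splits in this line of descent.

The origin has level $m+r-s-i$ and lies within distance $i$ of $U_r$. A slot holds at most one ticket of each level, so a given type has at most $D^i\gamma^rN$ origins. By Lemma \ref{lem:pace}, it also has at most $KN\,4^{r-s-i}$ origins. Each origin accounts for at most $2^i$ splits of the type. The smaller of two numbers is at most any weighted geometric mean of them, so the number of splits of type $(r,s,i)$ is at most
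\begin{align*}
2^iKN\,(D^i\gamma^r)^\theta\,4^{(1-\theta)(r-s-i)}
&\leq KN\left(\frac{(4D)^\theta}{2}\right)^{i}(4\gamma^\theta)^r\,2^{-s}\\
&\leq KN\,(3/4)^i\,2^{-r}\,2^{-s}.
\end{align*}
Multiplying by $s+1$ and summing over $i,r,s\geq0$ gives $KN\cdot4\cdot2\cdot4$.
\qed
\end{proof}

\subsection*{Time and Steals}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
On the synchronous complete network with interrupts, the deterministic scheduler of this section executes every computation of Section \ref{sec:setting} in time $T_1/P+O(T_\infty)$. It performs $O(PT_\infty)$ steals, sends $O(PT_\infty)$ messages including lost ones, and has $O(P)$ nonempty deques at any time.
\end{theorem}

\begin{proof}
We first count the events in the first $R$ rounds.

\textit{Splits.} By (\ref{eq:epochs}) and Lemma \ref{lem:splits}, the total lateness is $O(NT_\infty)$. This bounds the number of splits, and hence the numbers of steals and of tickets issued.

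\textit{Clock increases and requests.} At the start of round $R$, Lemma \ref{lem:clocks}(b) gives $\sum_uc(u)\leq(m+2)N=O(NT_\infty)$, and every slot has $a(u)<C(c(u)+1)$. Round $R$ adds at most $N$ clock increases and $N$ visits. There are thus $O(NT_\infty)$ clock increases and visits, and by Lemma \ref{lem:requests} there are $O(NT_\infty)$ requests.

\textit{Return attempts.} At most one attempt succeeds for each ticket. An attempt fails only when another ticket in the same stack is returned in that round, and a given pair of tickets can be involved in this at most once. It suffices to count the pairs that ever share a stack.

Suppose that a split at $u$ and level $j$ pushes a ticket on $v$. Its level is $j+1\leq c(u)\leq c(v)+2$, by Lemma \ref{lem:clocks}(a). Clocks never decrease and the initial level is negative, so
\begin{equation}
\label{eq:cap}
\text{every ticket at a slot $v$ has level at most }c(v)+2.
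\end{equation}
The pushed ticket therefore covers at most $c(v)+1-j\leq c(u)+3-j$ others, which is at most four times the lateness of the split. The number of pairs is at most eight times the total lateness, or $O(NT_\infty)$.

In all there are $O(NT_\infty)=O(PT_\infty)$ events, and hence $O(PT_\infty)$ messages.

Call a processor \textit{disturbed} in a round if it does not advance its deque in every step of the round. Outside the first and last rounds, a disturbed processor is involved in an event in the previous, the current, or the next round. There are consequently $O(PT_\infty)$ disturbed processor-rounds. Each of the others executes $\tau$ nodes, so
\[\tau\,(PR-O(PT_\infty))\leq T_1.\]
Hence $\tau R\leq T_1/P+O(T_\infty)$ for every round $R$ that starts with the computation unfinished, which is the time bound.

It remains to count the tickets present at the start of a round. By Lemma \ref{lem:pace}, at most $KN$ have level $m$ or less. By (\ref{eq:cap}) and Lemma \ref{lem:clocks}(b), the number with greater level is at most
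\[\sum_v\max\{c(v)+2-m,\,0\}\leq2N+\sum_{r\geq0}\gamma^rN\leq4N.\]
A sweep increases the number of deques by at most $N$.
\qed
\end{proof}

The count of events makes no use of the speed at which owners advance their deques. On a machine without interrupts, we may therefore stretch each step into one step of polling and $k$ steps of work. This gives time $(1+1/k)\,T_1/P+O(kT_\infty)$ for any integer $k\geq1$, with the other bounds unchanged.

\subsection*{Fork-Join Programs}

In a \textit{fork-join program}, each node belongs to a sequential procedure. A procedure may spawn children and may wait for its children to end, as it must before ending itself. At a spawn, the first node of the child is placed at the bottom of the deque. A procedure is \textit{live}, and occupies a stack frame, from its spawn to its end. The serial stack space $S_1$ is the largest total frame size of a procedure and its ancestors.

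\begin{corollary}
The scheduler of Theorem \ref{thm:main} executes every fork-join program in stack space $O(PS_1)$.
\end{corollary}

\begin{proof}
We argue as in \cite{BL}. In every deque, each node belongs to a proper ancestor of the procedures of the nodes below it. Steals, spawns, and steps within a procedure preserve this property. So does the end of a procedure that enables its waiting parent, because the parent then had no ready node in the deque.

Every live procedure has a live descendant, possibly itself, with no live children. That descendant is not waiting, so it has a ready node. Every live procedure is therefore the procedure of the bottom node of some deque or one of its ancestors. Each of the $O(P)$ deques accounts for space at most $S_1$.
\qed
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

On a synchronous machine with interrupts, the time and steal bounds of randomized work stealing can be achieved deterministically, together with its space bound for fork-join programs up to a constant factor. Backtrack search has an optimal deterministic algorithm even on a bounded-degree network. We leave two questions open.

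\begin{itemize}
\item Our second scheduler interrupts busy processors and keeps deques that no processor owns. Can the same worst-case bounds be achieved, with contention charged, if only idle processors do scheduling work and each steals only for itself?
\item Our analysis relies on processors answering messages promptly. Is there a deterministic counterpart to the guarantees of \cite{ABP}, where an adversary may suspend processors?
\end{itemize}

\end{document}
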